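# Fault Compensation for Lipschitz Fully Actuated Systems: Detectability of the Origin Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when a fully actuated system can be protected against an arbitrary fault that corrupts both its actuators and its sensors. The nonlinearity is globally Lipschitz in the state and uniformly continuous in time, the input matrices depend only on measured quantities, and the fault enters the linear sensors through a matrix of full column rank. We prove that some causal controller achieves global exponential compensation, uniformly in the fault and with a linear noise gain, if and only if the origin is exponentially detectable, in the sense of output-to-state stability, from the fault-free part of the measurement. A finite-dimensional hybrid controller then attains every rate below the detectability rate. No observer needs to exist, and no minimum-phase or smallness condition is imposed. For time-invariant plants with a constant actuator fault matrix, the conclusion persists under an unknown Lipschitz term bounded by a multiple of the undifferentiated coordinates. If such a plant has first order, its entire nonlinearity may be unknown. The controller orders come from compactness arguments and are not bounded explicitly.

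**Keywords** fault-tolerant control, fully actuated system, output feedback, detectability, dither

## 1 Introduction

A fault that reaches both actuators and sensors drives the plant away from its target and also falsifies the data needed to bring it back. Before designing a compensator, one would like to know whether the available sensors permit compensation at all.

In the fully actuated system (FAS) approach of Duan [1], the input matrix is invertible, so state feedback can cancel the nonlinearity and assign linear dynamics. Fault-tolerant versions replace unknown quantities by estimates [2]. Ren, Duan, Li and Kong [3] recently treated mixed-order Lipschitz FASs in which one unrestricted fault vector enters both the dynamics and the measurement. They estimate the state and the fault by a descriptor observer, and obtain exponential compensation when a linear matrix inequality (LMI) is feasible. This leaves open which plants can be compensated, and whether an observer is needed.

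For linear plants, the relevant condition is Hautus's strong detectability [4]. For nonlinear plants, detectability splits into two notions [5]. Observers, including unknown input observers such as [6], need the incremental notion: any two motions with the same data must approach each other. The much weaker notion of output-to-state stability compares a motion only with the origin. It gives a bound on the size of the state, but no indication of the direction in which to push.

Several results on output feedback go beyond the usual observer-based design. Sontag [7] characterized regulation of analytic systems by abstract controllers, without rates or noise gains. Under observability hypotheses, Coron [8] obtained local stabilization, Shim and Teel [9] semiglobal practical stabilization, and Andrieu et al. [10] semiglobal exponential stabilization. The global result of Praly and Astolfi [11] combines a norm estimator with observability. Detectability at the target is known to suffice for dissipative state-affine systems [12]; see [13] for the general difficulty. Designs for non-minimum-phase plants [14, 15] assume a stabilizer or an observer for an auxiliary system. To our knowledge, no exact condition for global exponential stabilization was known for Lipschitz FASs, even without faults.

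The contributions of this paper are the following.

1. For the model of [3], under Assumptions 1 and 2 below, exponential detectability of the origin is necessary and sufficient for noise-robust global exponential compensation. The supremal rates agree, and finite-dimensional controllers suffice (Theorem 1). This covers plants for which no observer exists.
2. For time-invariant plants with a constant actuator fault matrix, one controller handles a nonparametric family of unknown nonlinearities (Theorem 2). The unknown term must be bounded by a multiple of the undifferentiated coordinates. Time invariance cannot be dropped.
3. For time-invariant plants with a constant actuator fault matrix, the condition reduces to a test on motions with zero input and zero output (Theorem 3).

The main idea is that full actuation allows a dither that makes a Lipschitz plant behave like a real analytic one. For an analytic plant, only boundedly many guesses of the state can be refuted, and this bound is uniform over all scales. Smoothing by dither is classical [16], as are Noetherian arguments in observability [7, 17]. Our scale adjustment follows the zooming idea of quantized control [18], and Corollary 1 uses Mårtensson's enumeration [19].

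Section 2 states the problem. Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Necessary notations

We write $|\cdot|$ for Euclidean and induced norms, $\mathbb B$ for the closed unit ball of $\mathbb R^s$, and $D^\dagger$ for the Moore–Penrose inverse. A *signal* is a measurable, locally essentially bounded function of time, and $\|\cdot\|_I$ is its essential supremum on $I$. Inequalities involving signals hold almost everywhere. Spaces of nonlinearities carry the topology of locally uniform convergence.

### 2.2 System description and problem formulation

Consider the mixed-order FAS

$$
x_i^{(m_i)}\big|_{i=1\sim \ell}=f(X,t)+B(y,t)u+D_1(y)d,\qquad y=CX+D_2d+n. \tag{1}
$$

The left side stacks the highest derivatives, and $X\in\mathbb R^s$ stacks all $x_i,\dot x_i,\dots,x_i^{(m_i-1)}$. We write $SX\in\mathbb R^r$ for the vector of undifferentiated coordinates $x_1,\dots,x_\ell$. The input is $u\in\mathbb R^r$ and the measurement is $y\in\mathbb R^p$. The fault $d\in\mathbb R^q$ and the noise $n$ are arbitrary signals. The fault-free case $q=0$ is allowed.

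This is the model of [3], with noise included in the measured output and known external variables absorbed into $t$. Its state-space form is
$$\dot X=\Phi X+M[f+Bu+D_1d],$$
where $(\Phi,M)$ describes chains of integrators, $|\Phi|\le1$ and $|M|=1$.

**Assumption 1.** $B$ is continuous and everywhere invertible, $D_1$ is continuous with $|D_1(y)|\le\bar D$, and $D_2$ has full column rank.

**Assumption 2.** There are $\gamma>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $f(0,t)=0$ and
$$
|f(X,t)-f(X',t)|\le\gamma|X-X'|,\qquad |f(X,t)-f(X,t')|\le\omega(|t-t'|)\,|X|. \tag{2}
$$

Let $\mathcal F$ be the set of all such $f$ for fixed $\gamma,\omega$. It is compact by the Arzelà–Ascoli theorem. It is also invariant under $f\mapsto f(\rho\,\cdot,a+\cdot)/\rho$ for $\rho>0$ and $a\ge0$.

A *controller* started at $t_0$ is any nonanticipating map from signals $y$ to signals $u$ on $[t_0,\infty)$. We call it *finite-dimensional* if it has finitely many real states, which evolve by differential equations or as running maxima and are reset on a fixed time grid.

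**Definition 1.** System (1) is *compensable at rate* $\mu>0$ if there are a constant $c$ and, for each $t_0\ge0$, a controller with the following property. For all $X(t_0)$, $d$ and $n$, closed-loop solutions exist, extend to $[t_0,\infty)$, and satisfy
$$
|X(t)|+|(Bu+D_1d)(t)|\le c\,e^{-\mu(t-t_0)}|X(t_0)|+c\,\|n\|_{[t_0,t]}. \tag{3}
$$
It is *compensable* if this holds for some $\mu>0$.

**Remark 1.** The rank condition on $D_2$ is natural for this objective. Suppose $D_1$ is constant and $D_2a=0\ne D_1a$. With $X(t_0)=0$ and $n=0$, estimate (3) forces $y\equiv0$ for both $d\equiv0$ and $d\equiv a$, but demands different inputs in the two cases.

Set $\Pi=I-D_2D_2^\dagger$, $C_0=\Pi C$ and $C_1=D_2^\dagger C$. Since $d=D_2^\dagger(y-CX-n)$, the invertible change of input
$$
u=B^{-1}(y,t)\big(v-D_1(y)D_2^\dagger y\big) \tag{4}
$$
turns (1) into
$$
\dot X=G(X,y,t)+M\big[v-D_1(y)D_2^\dagger n\big],\qquad z:=\Pi y=C_0X+\Pi n, \tag{5}
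$$
where
$$G(X,y,t)=\Phi X+M[f(X,t)-D_1(y)C_1X].$$
The signal $z$ is the fault-free part of the measurement. Put
$$L=1+\gamma+|C|+\bar D|D_2^\dagger|(1+|C|).$$
Then $G$ is $L$-Lipschitz in $X$, and
$$
|Bu+D_1d-v|\le L(|X|+|n|). \tag{6}
$$

**Definition 2.** System (1) is *zero-detectable at rate* $\lambda>0$ if there are $T,\kappa>0$ such that, on every interval $I=[a,a+T]$, for every signal $y$ and every solution of $\dot X=G(X,y(t),t)$,
$$
|X(a+T)|\le e^{-\lambda T}|X(a)|+\kappa\big(\|C_0X\|_I+\|\Pi y\|_I\big). \tag{7}
$$

If $D_1$ is constant, it suffices to take $y=0$. Condition (7) is then a one-window form of exponential output-to-state stability [5]. It concerns single unforced motions and says nothing about pairs of motions.

We need three lemmas.

**Lemma 1** (Frisch [20]). The ring of germs along $\mathbb B$ of real analytic functions on $\mathbb R^s$ is Noetherian.

A *chain trajectory* is a solution of $\dot\xi=\Phi\xi+Mv_\xi$ with bounded, piecewise continuous input $v_\xi$.

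**Lemma 2.** (a) For each $T>0$ there is $b$ such that every $P\in\mathbb R^s$ is carried to $0$ in time $T$ by a chain trajectory, linear in $P$, with $L|\xi|+|v_\xi|\le b|P|$.

(b) Let $\bar\xi$ be an $\mathbb R^s$-valued step function on a compact interval, and let $\varepsilon>0$. There is a chain trajectory $\xi$, zero at both ends, such that $|\xi-\bar\xi|\le\varepsilon$ outside a set of measure at most $\varepsilon$, and $\int|S(\xi-\bar\xi)|\le\varepsilon$.

*Proof.* Hermite interpolation joins any two states $P,P'$ in any time $h$, linearly in $(P,P')$. This gives (a). Rescaling time shows that $|S\xi|\le c_0(|P|+|P'|)$, with $c_0$ independent of $h\le1$.

For (b), cut the interval into short slots on each of which $\bar\xi$ is constant. On each slot, transfer from $0$ to that constant, continue with $v_\xi=0$, and transfer back to $0$. The drift in the middle part tends to zero with the slot length. The transfers can occupy an arbitrarily small fraction of the time, and $S\xi$ stays bounded during them. ∎

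**Lemma 3.** Suppose (7) holds. There is $\kappa_1$, depending only on $L,T,\kappa,\lambda$, with the following property. Let $I=[a,a+kT]$ with $k\ge1$ an integer, and let $\dot X=G(X,y,t)+\psi$ on $I$. Then
$$
|X(a+kT)|\le e^{-\lambda kT}|X(a)|+\kappa_1\big(\|C_0X\|_I+\|\Pi y\|_I+[\psi]_I\big), \tag{8}
$$
where $[\psi]_I$ is the largest integral of $|\psi|$ over the $k$ consecutive windows of length $T$.

*Proof.* On each window, $X$ stays within $e^{LT}[\psi]_I$ of the unforced solution with the same initial value. Apply (7) to that solution and sum a geometric series. ∎

In particular, $T$ may be replaced by any integer multiple. Whenever a rate $\mu<\lambda$ is given, we may therefore assume that $e^{-\lambda T}\le\frac14e^{-\mu T}$.

## 3 Active fault/disturbance compensation control

### 3.1 The exact condition

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) If (1) is compensable at rate $\mu$, it is zero-detectable at every rate $\lambda\in(0,\mu)$.

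(ii) If (1) is zero-detectable at rate $\lambda$, it is compensable at every rate $\mu\in(0,\lambda)$ by a finite-dimensional controller.

*Proof of (i).* Take any $T>0$ with $ce^{-\mu T}\le e^{-\lambda T}$. Let $y$ and $X$ be as in Definition 2, and extend $y$ by zero after $I$. Feed $y$ to the controller started at $a$, and define $v$ by (4).

Let $Y$ be any solution of $\dot Y=G(Y,y,t)+Mv$. Set
$$d=D_2^\dagger(y-CY),\qquad n=\Pi y-C_0Y.$$
Then $CY+D_2d+n=y$ and $D_2^\dagger n=0$, so $Y$ is a closed-loop solution. Along it, $Bu+D_1d=v-D_1(y)C_1Y$.

First take $Y(a)=0$. By (3),
$$|v(t)|\le c\|\Pi y\|_I+(c+1)L\|Y\|_{[a,t]},\qquad t\in I.$$
Gronwall's inequality gives $\|v\|_I\le c'\|\Pi y\|_I$, where $c'$ depends only on $c,L,T$.

Next take $Y(a)=X(a)$. The signal $v$ is unchanged, so $\|Y-X\|_I\le Te^{LT}c'\|\Pi y\|_I$. Moreover, (3) gives
$$|Y(a+T)|\le e^{-\lambda T}|X(a)|+c\big(\|\Pi y\|_I+\|C_0Y\|_I\big).$$
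The last two estimates imply (7). ∎

The next two subsections prove (ii).

### 3.2 From one contraction to global compensation

**Definition 3.** A *contraction routine* at rate $\mu$ is a finite-dimensional causal rule with positive constants $U,\bar\tau,\delta$ and the following properties. Started at any time $a$ with any scale $\rho>0$, it applies $|v|\le U\rho$ and stops after a time $\tau\le\bar\tau$ that is a positive multiple of $T$. This holds whatever data it receives. In addition,
$$
|X(a)|\le\rho,\quad \|n\|_{[a,a+\tau]}\le\delta\rho\quad\Longrightarrow\quad |X(a+\tau)|\le e^{-\mu\tau}\rho. \tag{9}
$$
For $\rho=0$, we set $v=0$ and $\tau=T$.

**Lemma 4.** If (7) holds and $0<\mu<\lambda$, a contraction routine at rate $\mu$ yields a finite-dimensional controller satisfying (3). This controller uses $f$ only through the routine.

*Proof.* Run the routine in consecutive cycles, starting with $\rho=0$. Consider one cycle, with initial state $X$, final state $X^+$, scale $\rho$ and duration $\tau$. Put $\theta=e^{-\mu\tau}$. Let $\bar z$ be the supremum of $|z|$ over the cycle, and let $\nu$ bound the noise.

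By Gronwall's inequality and Lemma 3, there is a constant $H\ge1$ such that
$$
\bar z\le H(|X|+\rho+\nu),\qquad |X^+|\le\tfrac14\theta|X|+H(\rho+\bar z+\nu), \tag{10}
$$
and the first bound also holds for the state throughout the cycle. Put $\beta=20H^2e^{\mu\bar\tau}$ and update the scale by
$$
\rho^+=\begin{cases}\theta\rho,&\bar z\le3H\rho,\\ \beta\bar z,&\bar z>3H\rho\quad\text{(an alarm)}.\end{cases} \tag{11}
$$
Between resets, the differential equations of the closed loop are of Carathéodory type with linear growth. Solutions therefore exist and extend globally.

Let $V=\max\{|X|,\beta\rho\}$. By (10) and (11), we always have
$$
V^+\le2\beta^2H(V+\nu). \tag{12}
$$
Call $(X,\rho)$ *captured* if $|X|\le\rho$, *near* if $\rho<|X|\le\beta\rho$, and *far* otherwise. Put $\delta'=\min\{\delta,1\}/\beta$, and suppose that $\nu\le\delta'V$.

If the pair is captured, then $\nu\le\min\{\delta,1\}\rho$. By (10) there is no alarm, and by (9) the pair remains captured.

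In any cycle without an alarm,
$$|X^+|\le\tfrac14\theta V+5H^2V/\beta\le\theta V.$$
Thus $V^+\le\theta V$, and a near pair cannot become far.

In a cycle with an alarm, $\rho<\bar z$, so
$$|X^+|\le\tfrac14\theta V+2H\bar z+HV/\beta\le\tfrac12\theta V+\tfrac12\rho^+.$$
If the pair was near, then $V=\beta\rho\le\rho^+$, and it becomes captured. If it was far and remains far, then $\rho^+\le|X^+|$, and hence $V^+=|X^+|\le\theta V$.

Consequently, along any run of cycles with $\nu\le\delta'V$, the type can change only in the order far, near, captured. All but at most two cycles of the run satisfy $V^+\le\theta V$.

Fix $t$ and put $\nu=\|n\|_{[t_0,t]}$. Apply this conclusion to the completed cycles after the last one that began with $V<\nu/\delta'$, or to all completed cycles if there is none. Use (12) for that cycle and for the two exceptions. Initially $V=|X(t_0)|$. Hence, at the start $a$ of the current cycle,
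$$V\le c''\big(e^{-\mu(a-t_0)}|X(t_0)|+\nu\big),$$
with $c''$ depending only on the constants above. Gronwall's inequality on $[a,t]$, the bound $|v|\le U\rho$, and (6) now give (3). ∎

To construct a routine, we may normalize $a=0$ and $\rho=1$. Indeed, shifting time and dividing all signals by $\rho$ preserves $\mathcal F$, the bound $\bar D$, and (7). The constants of the routine must then be chosen uniformly over all $f$ and $D_1$ with these properties.

### 3.3 Dither-based control with active compensation

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^s$, and define
$$f_\sigma(X,t)=\mathbb E\big[f(X+\sigma\zeta,t)-f(\sigma\zeta,t)\big].$$
This function vanishes at $X=0$, is $\gamma$-Lipschitz in $X$, and satisfies $|f_\sigma-f|\le2\gamma\sigma\sqrt s$.

Fix times $0=\tau_0<\tau_1<\cdots$ and positive numbers $\sigma_k,\varepsilon_k,W_k$. We call $[\tau_{k-1},\tau_k]$ *round* $k$, and put $\sigma(t)=\sigma_k$ there. Consider the smoothed model
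$$
\dot Z=\Phi Z+M\big[f_{\sigma(t)}(Z,t)-\Theta(t)Z+w(t)\big], \tag{13}
$$
where $\Theta$ and $w$ are measurable, $|\Theta|\le\bar D|C_1|$, and $|w|\le W_k$ in round $k$.

The next lemma bounds the number of successive guesses that can agree with the past data and then be refuted.

**Lemma 5.** There are $N\ge1$ and $\eta>0$ with the following property. For no $f\in\mathcal F$ and no admissible $\Theta,w$ does (13) have solutions $Z_*,Z_1,\dots,Z_N$, all starting in $\mathbb B$, such that
$$
\begin{aligned}
\|C_0(Z_k-Z_*)\|_{[0,\tau_{k-1}]}&\le\eta &&(2\le k\le N),\\
\|C_0(Z_k-Z_*)\|_{[0,\tau_k]}&\ge\varepsilon_k &&(1\le k\le N).
\end{aligned} \tag{14}
$$

*Proof.* Otherwise such data exist for every $N$, with $\eta=1/N$. On each fixed round the solutions are uniformly bounded and uniformly Lipschitz. Along a diagonal subsequence, the functions $f$ converge in $\mathcal F$, the signals $\Theta,w$ converge weak-* on each round, and $Z_*$ and each $Z_k$ converge uniformly on each round.

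The functions $f_\sigma$ converge by dominated convergence. Since $\Theta$ and $w$ enter linearly, we can pass to the limit in the integral form of (13). We obtain one equation of the form (13), with solutions $Z_*,Z_1,Z_2,\dots$, such that for every $k\ge2$,
$$
C_0Z_k\equiv C_0Z_*\ \text{ on }[0,\tau_{k-1}],\qquad C_0Z_k\not\equiv C_0Z_*\ \text{ on }[0,\tau_k]. \tag{15}
$$

Let $Z(t;P)$ be the solution of this equation starting at $P$. We claim that it is real analytic in $P$. Let $\varphi_\sigma$ be the density of $\sigma\zeta$. The function $f_\sigma(\cdot,t)$ extends to an entire function, whose Jacobian satisfies
$$
\Big|\int\partial_Xf(P,t)\,\varphi_\sigma(Z-P)\,dP\Big|\le\gamma\exp\!\big(|\operatorname{Im}Z|^2/(2\sigma^2)\big).
$$
Put $\underline\sigma=\min_{i\le k}\sigma_i$. For $t\le\tau_k$, the right side of (13) is holomorphic and $2L$-Lipschitz on the tube $|\operatorname{Im}Z|<\underline\sigma$.

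Take a real $P$ and a complex initial value $P'$ with $|P'-P|<\underline\sigma e^{-2L\tau_k}$. The Picard iterates started from the curve $Z(\cdot;P)$ remain within $|P'-P|e^{2Lt}$ of that curve, and hence remain in the tube. They are holomorphic in $P'$ and converge uniformly. This proves the claim.

In the ring of Lemma 1, let $\mathcal I_k$ be the ideal generated by the components of the functions
$$P\longmapsto C_0\big(Z(t;P)-Z_*(t)\big),\qquad 0\le t\le\tau_k.$$
By (15), every element of $\mathcal I_{k-1}$ vanishes at $Z_k(0)\in\mathbb B$, while some element of $\mathcal I_k$ does not. These ideals form an infinite strictly increasing chain, contradicting Lemma 1. ∎

*Proof of Theorem 1(ii).* By Lemma 4, it suffices to construct a normalized contraction routine.

*Step 1: the rounds.* Round $k$ consists of a steering part of length $T$, followed by a quiet part $Q_k=[\tau_{k-1}+T,\tau_k]$. Start with $R_0=1$, and set
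$$W_k=bR_{k-1},\qquad R_k'=e^{LT}(R_{k-1}+TW_k).$$
Since $\mu<\lambda$, we can choose a multiple $\tau_k\ge\tau_{k-1}+2T$ of $T$ such that
$$
e^{-\lambda(\tau_k-\tau_{k-1}-T)}R_k'\le\tfrac12e^{-\mu\tau_k}. \tag{16}
$$
Put
$$R_k=e^{L(\tau_k-\tau_{k-1})}R_k',\qquad \varepsilon_k=\frac{e^{-\mu\tau_k}}{2(1+9L\kappa_1)}.$$
Finally, choose $\sigma_k>0$ so small that
$$
2\gamma\sqrt s\,T\sigma_k\le\varepsilon_k,\qquad(\tau_k-\tau_{k-1})\Pr\{\sigma_k|\zeta|\ge\varepsilon_k\}<\varepsilon_k/R_k. \tag{17}
$$

Every solution of (13) starting in $\mathbb B$ is bounded by $R_k'$ at the start of $Q_k$, and by $R_k$ up to time $\tau_k$. Take $N,\eta$ from Lemma 5, and put
$$\chi=\min\{\eta/3,\varepsilon_1,\dots,\varepsilon_N\}.$$

*Step 2: the dither.* For each $j$, choose points $\zeta_{j1},\dots,\zeta_{jj}$ whose empirical distributions converge weakly to the law of $\zeta$ as $j\to\infty$. Divide round $k\le N$ into $j^2$ equal slots, and let a step function run $j$ times through $\sigma_k\zeta_{j1},\dots,\sigma_k\zeta_{jj}$. Apply Lemma 2(b) on each round with $\varepsilon=1/j$.

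This gives chain trajectories $\xi_j$ with $\xi_j(\tau_k)=0$ for $0\le k\le N$. Their occupation measures in $(t,\xi)$ converge weakly to the measure $dt\otimes\operatorname{law}(\sigma(t)\zeta)$. By (17), for large $j$,
$$
\operatorname{meas}\{t\in Q_k:|\xi_j(t)|\ge\varepsilon_k\}\le\varepsilon_k/R_k\qquad(k\le N). \tag{18}
$$

Put $\Theta(t)=D_1(y(t))C_1$, and apply the input
$$
v=v_{\xi_j}-f(\xi_j,t)+\Theta\xi_j+w, \tag{19}
$$
with $w$ to be chosen in Step 3. The variable $E=X-\xi_j$ satisfies
$$\dot E=\Phi E+M\big[f(E+\xi_j,t)-f(\xi_j,t)-\Theta E+w-D_1D_2^\dagger n\big].$$

Let $Z_*$ solve (13) from $X(0)\in\mathbb B$, with the signals $\Theta,w$ that actually occur. Whatever these signals are, $Z_*$ belongs to the compact set $\mathcal K$ of curves bounded by $R_N$ and with Lipschitz constant at most $LR_N+W_N$. Gronwall's inequality gives
$$|E-Z_*|\le e^{L\tau_N}\big(\alpha_j+L\tau_N\|n\|\big),$$
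where
$$
\alpha_j=\sup_{f\in\mathcal F,\ Z\in\mathcal K,\ t'\le\tau_N}\Big|\int_0^{t'}\big[f(Z+\xi_j,t)-f(\xi_j,t)-f_{\sigma(t)}(Z,t)\big]dt\Big|.
$$

We have $\alpha_j\to0$. Indeed, the functions
$$(t,\xi)\longmapsto f(Z(t)+\xi,t)-f(\xi,t)$$
are bounded by $\gamma R_N$ and form a compact family under locally uniform convergence. The occupation measures are tight and converge weakly, so for each $t'$ the integrals converge uniformly over this family. The convergence is also uniform in $t'$, because the integrands are uniformly bounded.

We can therefore fix $\xi=\xi_j$ and $\delta>0$ so that (18) holds and, whenever $X(0)\in\mathbb B$ and $\|n\|\le\delta$,
$$
|E-Z_*|\le\chi,\qquad |z-C_0\xi-C_0Z_*|\le\chi \tag{20}
$$
for as long as the routine runs.

*Step 3: the rule.* Run finitely many copies of (13), all with the same $\Theta,w$, from a $\chi e^{-L\tau_N}/L$-net of $\mathbb B$. For each copy $Z$, record the residual
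$$\|z-C_0\xi-C_0Z\|_{[0,t]}.$$

At the start of round $k$, select a copy $Z_k$ with the smallest residual. In the first round, select any copy. During the steering part, make $Z_k$ follow the chain trajectory $Y$ from Lemma 2(a) by applying
$$w=v_Y-f_{\sigma_k}(Y,t)+\Theta Y.$$
This input is causal and satisfies $|w|\le W_k$. On $Q_k$, set $w=0$, so that $Z_k\equiv0$ there. Stop at $\tau_k$ if
$$
\|z-C_0\xi\|_{Q_k}\le2\varepsilon_k, \tag{21}
$$
and stop at $\tau_N$ in any case.

The rule is finite-dimensional. Its input (19) has a bound independent of $f$, $D_1$ and the data.

*Step 4: some round passes the test.* Assume that $X(0)\in\mathbb B$ and $\|n\|\le\delta$. By (20) and the choice of net, some copy always has residual at most $2\chi$. Thus each selected copy with $k\ge2$ satisfies
$$\|C_0(Z_k-Z_*)\|_{[0,\tau_{k-1}]}\le3\chi\le\eta.$$
If (21) fails, then (20) and $Z_k\equiv0$ on $Q_k$ give $\|C_0(Z_k-Z_*)\|_{Q_k}\ge\varepsilon_k$. Failure in all $N$ rounds would therefore contradict Lemma 5.

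*Step 5: passing the test implies contraction.* Suppose (21) holds. Then $\|C_0Z_*\|_{Q_k}\le3\varepsilon_k$. On $Q_k$, define $\tilde y=y$ where $|\xi|<\varepsilon_k$, and $\tilde y=0$ elsewhere. By (21),
$$\|\Pi\tilde y\|_{Q_k}\le(2+L)\varepsilon_k.$$
Moreover, $\dot Z_*=G(Z_*,\tilde y,t)+\psi$ on $Q_k$, where
$$\psi=M(f_{\sigma_k}-f)(Z_*,t)-M\big(D_1(y)-D_1(\tilde y)\big)C_1Z_*.$$
Estimates (17) and (18) give $[\psi]_{Q_k}\le(1+2L)\varepsilon_k$.

Now use $\xi(\tau_k)=0$, (20), Lemma 3 and (16). Since $L\ge1$,
$$|X(\tau_k)|\le\varepsilon_k+\tfrac12e^{-\mu\tau_k}+(6+3L)\kappa_1\varepsilon_k\le e^{-\mu\tau_k}.$$
This proves (9). ∎

**Remark 2.** The controller is deterministic and uses $f(\cdot,t)$ only at the current time. It also estimates the fault: $\hat d=D_2^\dagger y$ satisfies $\hat d-d=C_1X+D_2^\dagger n$, which obeys a bound of the form (3).

### 3.4 Compensation with an unknown nonlinearity

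In this subsection, $D_1$ is constant and $f=f_0+g$ is time-invariant. The known part $f_0$ is $\gamma/2$-Lipschitz, with $f_0(0)=0$. The unknown part belongs to
$$
\mathcal G_\gamma=\{g:\ g\text{ is }\gamma/2\text{-Lipschitz and }|g(X)|\le\gamma|SX|\text{ for all }X\}.
$$
This set is compact and invariant under rescaling, and $\gamma$ may be arbitrarily large. For mechanical systems, it includes unknown Lipschitz position-dependent forces that vanish at the target. If all $m_i=1$, then $SX=X$, and the whole nonlinearity may be unknown.

**Theorem 2.** Let Assumption 1 hold, with $D_1$ and $f_0$ as above. Given $\gamma,T,\kappa$ and $0<\mu<\lambda$, one finite-dimensional controller achieves (3), with one constant $c$, for every plant $f_0+g$ with $g\in\mathcal G_\gamma$ that satisfies (7).

The proof uses a single probing signal. Enumerate the pairs $(I_k,P_k)$ in which $I_k\subset(0,T)$ is an open interval with rational endpoints and $P_k\in\mathbb Q^s$. Choose disjoint, closed, nowhere dense sets $A_k\subset I_k$ with
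$$0<\operatorname{meas}A_k\le2^{-k}/(1+|P_k|).$$
Put $\xi=P_k$ on $A_k$, and $\xi=0$ elsewhere. Then $\xi\in L^1(0,T)$, and its graph remains dense in $[0,T]\times\mathbb R^s$ after any null set of times is removed.

**Lemma 6.** Let $F,F':\mathbb R^s\to\mathbb R^s$ be globally Lipschitz. Let $E$ be continuous and $\Delta$ absolutely continuous on $[0,T]$, with
$$\dot\Delta=F'(E+\xi+\Delta)-F(E+\xi),\qquad C_0\Delta\equiv0.$$
Suppose that, for $t\ge T$,
$$\dot X=F(X)+Mv,\qquad \dot X'=F'(X')+Mv,\qquad X'(T)-X(T)=\Delta(T).$$
Then $C_0X'=C_0X$ for all $t\ge T$, whatever the signal $v$.

*Proof.* Let $\mathcal A\subset\ker C_0$ be the affine hull of $\Delta([0,T])$, and let $\mathcal V$ be its direction space. We have $\dot\Delta\in\mathcal V$ almost everywhere. Density of the graph of $\xi$ and continuity give
$$
F'(Y+\Delta(t))-F(Y)\in\mathcal V\qquad\text{for all }Y\in\mathbb R^s,\ t\in[0,T]. \tag{22}
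$$

The set
$$\Lambda=\{P:\ F'(Y+P)-F'(Y)\in\mathcal V\text{ for all }Y\}$$
is a closed subgroup of $\mathbb R^s$. Its identity component is therefore a linear subspace. By (22), this component contains the connected set $\Delta([0,T])-\Delta(0)$, and hence its span $\mathcal V$.

It follows that $F'(Y+P)-F(Y)\in\mathcal V$ for all $Y$ and all $P\in\mathcal A$. Thus $\mathcal A$ is invariant under
$$\dot P=F'(X(t)+P)-F(X(t)).$$
This is the equation satisfied by $X'-X$, so $X'-X$ remains in $\mathcal A\subset\ker C_0$. ∎

*Proof of Theorem 2.* We construct a normalized contraction routine that does not use $g$. Write
$$F_g(X)=\Phi X+M[f_0(X)+g(X)-D_1C_1X].$$
By Lemma 2(b) and density of step functions in $L^1$, there are chain trajectories $\xi_j$, zero at $0$ and $T$, such that $\xi_j\to\xi$ almost everywhere and $S\xi_j\to S\xi$ in $L^1$. Put
$$R=e^{2LT}(1+bT)(1+\gamma\|\xi\|_{L^1}).$$
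Choose a multiple $\tau\ge3T$ of $T$ with $Re^{-\lambda(\tau-2T)}\le\frac12e^{-\mu\tau}$.

Routine $j$ uses a finite $1/j$-net of the compact metrizable space $\mathcal G_\gamma\times\mathbb B$. For each net point $(g',P')$, it simulates $\dot X'=F_{g'}(X')+Mv$ from $P'$. It has three phases.

1. On $[0,T]$, apply the input for which $\dot\xi_j=F_0(\xi_j)+Mv$.
2. Select a copy that minimizes $\|z-C_0X'\|_{[0,T]}$. Steer it to zero on $[T,2T]$ along the trajectory of Lemma 2(a).
3. Apply $v=0$ on $[2T,\tau]$.

For each $j$, the input is bounded uniformly in the data and in the normalized $f_0$. We claim that some $j$ satisfies (9) with $\delta=1/j$, for all admissible plants.

Suppose not, and choose a failing instance for each $j$. Pass to a subsequence along which the functions $f_0$, the true pairs $(g,X(0))$, and the selected pairs $(g',P')$ all converge. The limiting true plant satisfies (7), by continuous dependence.

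On $[0,T]$, the variable $E_j=X-\xi_j$ has derivative $F_g(E_j+\xi_j)-F_0(\xi_j)$, up to a noise term tending to zero. This expression is bounded by $L|E_j|+\gamma|S\xi_j|$, and the functions $|S\xi_j|$ are uniformly integrable. By the Arzelà–Ascoli and Vitali theorems, $E_j$ converges uniformly to the unique solution of
$$
\dot E=F_g(E+\xi)-F_0(\xi) \tag{23}
$$
with the limiting data.

The same argument applies to the selected copies, giving a limit $E'$. It also applies to the copies nearest to the true pairs, whose limit is $E$. Their residuals therefore tend to zero, and so do the minimal residuals. Hence $C_0(E'-E)\equiv0$, and Lemma 6 applies with $\Delta=E'-E$.

After time $T$, the inputs and trajectories converge uniformly. The limiting selected copy is zero on $[2T,\tau]$. By Lemma 6, the limiting true trajectory has $C_0X=0$ there. Gronwall's inequality, applied to (23) and then to the steering phase, gives $|X(2T)|\le R$. Thus (7) yields
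$$|X(\tau)|\le Re^{-\lambda(\tau-2T)}\le\tfrac12e^{-\mu\tau}.$$
Every failing instance had $|X(\tau)|>e^{-\mu\tau}$, a contradiction. Lemma 4 completes the proof. ∎

Without noise, the constants need not be known either, provided the controller order may grow.

**Corollary 1.** Let Assumption 1 hold, with $D_1$ constant and $n=0$. Fix a time-invariant, globally Lipschitz $f_0$ with $f_0(0)=0$. One causal controller makes $X$ and $Bu+D_1d$ tend to zero exponentially for every initial state, every fault, and every compensable plant $f_0+g$ with $g\in\bigcup_\gamma\mathcal G_\gamma$. No uniform rate or overshoot is asserted.

*Proof.* List all positive rational tuples $(\gamma,T,\kappa,\lambda)$ for which $f_0$ is $\gamma/2$-Lipschitz, each infinitely often. For the $k$th tuple, take the controller of Theorem 2 with $\mu_k=\lambda_k/2$, and denote its constants by $c_k,L_k$. When this controller is started at time $a_k$, compute
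$$b_k=e^{L_ka_k}\Big(k+\int_0^{a_k}|v|\,dt\Big).$$
Start with $a_1=0$. At each later integer time, move to the next controller if
$$
|z(t)|+|v(t)|\le2L_kc_kb_k\,e^{-\mu_k(t-a_k)} \tag{24}
$$
has been violated since $a_k$.

By the proof of Theorem 1(i), the plant belongs to the class of some listed tuple. At any occurrence of that tuple with $k\ge|X(0)|$, we have $|X(a_k)|\le b_k$, so (24) is never violated. Switching therefore stops at this index or earlier. Then $z$ and $v$ decay exponentially. Applying Lemma 3 window by window, followed by Gronwall's inequality and (6), proves the claim. ∎

### 3.5 A test on motions with zero output

Let $f$ be time-invariant and $D_1$ constant. Let $\mathcal R(f)$ be the closure of $\{f(\rho\,\cdot)/\rho:\rho>0\}$. A *silent motion* of $\tilde f$ is a solution on $[0,\infty)$ of
$$\dot X=\Phi X+M[\tilde f(X)+D_1d],\qquad CX+D_2d=0.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, with $f$ time-invariant and $D_1$ constant. System (1) is compensable if and only if every silent motion of every $\tilde f\in\mathcal R(f)$ tends to zero. If all these motions are identically zero, it is compensable at every rate.

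In particular, suppose that $f$ has derivative $J_0$ at the origin and $f(X)=J_\infty X+o(|X|)$ at infinity. Then (1) is compensable if and only if the silent motions of $f$ tend to zero and
$$
\operatorname{rank}\begin{bmatrix}\varsigma I-\Phi-MJ&-MD_1\\ C&D_2\end{bmatrix}=s+q
\qquad\text{for }\operatorname{Re}\varsigma\ge0,\ J\in\{J_0,J_\infty\}. \tag{25}
$$

*Proof.* Silent motions are exactly the unforced solutions of the reduced equation with $C_0X\equiv0$. Condition (7) survives rescaling and limits, so necessity follows from Theorem 1(i).

Conversely, suppose all silent motions tend to zero. Every unforced solution then either produces a nonzero output or eventually halves its norm. The product of $\mathcal R(f)$ and the unit sphere is compact, and $\mathcal R(f)$ is invariant under rescaling. Hence there are $T_1,\varepsilon>0$ such that every nonzero unforced solution satisfies, for each $a$,
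$$
\|C_0X\|_{[a,a+T_1]}>\varepsilon|X(a)|\quad\text{or}\quad\min_{[a,a+T_1]}|X|<\tfrac12|X(a)|. \tag{26}
$$

Put $h=\|C_0X\|_{[0,T]}/\varepsilon$. Let $t'$ be the last time in $[0,T]$ at which $|X|\le h$, or $0$ if there is none. On windows contained in $[t',T]$, only the second alternative in (26) is possible. Apply it repeatedly, and use Gronwall's inequality on the final interval of length less than $T_1$. This gives
$$|X(T)|\le e^{LT_1}\big(2^{-\lfloor T/T_1\rfloor}|X(0)|+h\big).$$
For large $T$ this is (7), and Theorem 1(ii) applies. If all silent motions are zero, compactness gives (26) with its first alternative alone, and (7) holds for every $\lambda$.

In the last case of the theorem, $\mathcal R(f)$ consists of the rescalings of $f$ and the two linear maps. For a linear map $J$, decay of the silent motions is equivalent to (25), by the Hautus test [4]. ∎

## 4 Illustrative examples

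### 4.1 Compensation without an observer

Consider a pendulum whose actuator and two sensors share one fault:
$$
\ddot x=a\sin x+u+d,\qquad y=\begin{bmatrix}x+d\\ \dot x+d\end{bmatrix}. \tag{27}
$$
For any position-dependent nonlinearity $\tilde f$ in (27), a silent motion satisfies $x=x(0)e^t$ and $\tilde f(x)=2x$. The set $\mathcal R(f)$ consists of $a\sin(\rho x)/\rho$, $ax$ and $0$. By Theorem 3, the pendulum is compensable exactly when $a\ne2$, and then at every rate. Without noise, Corollary 1 gives a single controller for all $a\ne2$.

For $|a|>2$, however, no observer has an error bounded by a fixed multiple of its initial error for all inputs and faults. To see this, put $h(t)=\varepsilon e^t$ and
$$x(t)=-\frac h2+\arccos\frac{h}{a\sin(h/2)}.$$
This curve is smooth while $0<h\le h_0$, where $h_0$ depends only on $a$. It satisfies
$$a\sin(x+h)-a\sin x=2h.$$

Choose $u$ so that $x$ solves (27) with $d=0$. Then $x+h$ solves (27) with the same input and with $d=-h$, and the two outputs coincide. The separation grows from $\varepsilon$ to $h_0$. Initializing the observer exactly on the first solution and letting $\varepsilon\to0$ gives the contradiction. In particular, the LMI of [3], whose feasibility would give such an error bound, is infeasible.

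The gap can be larger still. Replace $a\sin x$ by $2x+|x|$. The only silent motion is zero and $\mathcal R(f)=\{f\}$, so the plant is compensable at every rate. Yet the input $u=-e^t$ admits the two solutions $x=\pm e^t$, $d=\mp e^t$, both with $y\equiv0$. No estimator of any kind converges for all inputs and faults.

### 4.2 Time invariance is needed for an unknown nonlinearity

Take a first-order FAS with $X=(x_1,x_2,x_3)$, $B=I$, $y=x_1$, and no fault. Let $\varphi\ge0$ be smooth, supported in $(0,1)$, and of integral one. On $[3k,3k+3]$, set
$$
f(X,t)=\frac\pi2\varphi(t-3k)\begin{bmatrix}0\\x_3\\-x_2\end{bmatrix}
+\beta_k\varphi(t-3k-1)\begin{bmatrix}0\\0\\x_2\end{bmatrix}
+\varphi(t-3k-2)\begin{bmatrix}x_2\\0\\0\end{bmatrix},
$$
where $|\beta_k|\le2$. These plants satisfy Assumption 2 with common $\gamma,\omega$.

For an unforced motion, the increments of $x_1$ during two consecutive third phases equal $x_2$ and $x_3$ at the end of the earlier one. Thus, for every $\lambda$, all these plants satisfy (7) with $T=9$ and a common $\kappa$. Each is compensable at every rate by Theorem 1.

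Nevertheless, no single controller compensates all of them. Suppose one does. Assume inductively that there is a family of plants and closed-loop solutions with identical data on $[0,3k]$ and identical $x_1(3k),x_2(3k)$, whose values $x_3(3k)$ fill an interval of length at least $2^{k+1}$. For $k=0$, take the initial states $(0,0,x_3)$ with $|x_3|\le1$.

During the next two phases $\dot x_1=u_1$, so all members can be continued with the same input and output. The quantity
$$m=\int\varphi(t-3k-1)\,x_2(t)\,dt$$
equals $x_3(3k)$ plus a common constant. Fix a member with $|m|\ge2^k$.

Now vary $\beta_k\in[-2,2]$. Up to time $3k+3$, this changes only $x_3$, whose final values fill an interval of length $4|m|\ge2^{k+2}$. This completes the induction. The successive choices define one plant with an unbounded closed-loop solution, a contradiction.

## 5 Conclusion

For globally Lipschitz FASs under Assumptions 1 and 2, exponential detectability of the origin decides whether arbitrary faults can be compensated, and it determines the supremal rate. An observer is not required. For time-invariant plants with constant $D_1$, the same condition suffices in the presence of an unknown Lipschitz term bounded by a multiple of the undifferentiated coordinates.

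These are existence results. The constructions may need many model copies, large input peaks and large noise gains, and we have not bounded these costs. We also leave open whether Theorem 2 extends to higher-order plants whose unknown term grows linearly in the derivatives.

## References

1. Duan G R. High-order fully actuated system approaches: Part I. Models and basic procedure. Int J Syst Sci, 2021, 52: 422–435
2. Cai M, He X, Zhou D. An active fault tolerance framework for uncertain nonlinear high-order fully-actuated systems. Automatica, 2023, 152: 110969
3. Ren W, Duan G R, Li P, Kong H. Observer-based active fault/disturbance compensation control for fully actuated systems. arXiv:2603.00981, 2026
4. Hautus M L J. Strong detectability and observers. Linear Algebra Appl, 1983, 50: 353–368
5. Sontag E D, Wang Y. Output-to-state stability and detectability of nonlinear systems. Syst Control Lett, 1997, 29: 279–290
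6. Corless M, Chakrabarty A. L2 observers for a class of nonlinear systems with unknown inputs. arXiv:1902.08288, 2019
7. Sontag E D. Conditions for abstract nonlinear regulation. Inf Control, 1981, 51: 105–127
8. Coron J M. On the stabilization of controllable and observable systems by an output feedback law. Math Control Signals Syst, 1994, 7: 187–216
9. Shim H, Teel A R. Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. Automatica, 2003, 39: 441–454
10. Andrieu V, Brivadis L, Gauthier J P, Sacchelli L, Serres U. Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback. arXiv:2401.07587, 2024
11. Praly L, Astolfi A. Global asymptotic stabilization by output feedback under a state norm detectability assumption. In: Proc 44th IEEE Conference on Decision and Control, 2005
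12. Sacchelli L, Brivadis L, Andrieu V, Serres U, Gauthier J P. Dynamic output feedback stabilization of non-uniformly observable dissipative systems. arXiv:1911.07595, 2019
13. Brivadis L, Gauthier J P, Sacchelli L, Serres U. New perspectives on output feedback stabilization at an unobservable target. arXiv:2011.12395, 2020
14. Isidori A. A tool for semiglobal stabilization of uncertain non-minimum-phase nonlinear systems via output feedback. IEEE Trans Autom Control, 2000, 45: 1817–1827
15. Boker A M, Khalil H K. Semi-global output feedback stabilization of non-minimum phase nonlinear systems. arXiv:1607.07402, 2016
16. Zames G, Shneydor N A. Dither in nonlinear systems. IEEE Trans Autom Control, 1976, 21: 660–667
17. Sontag E D. On the observability of polynomial systems, I: Finite-time problems. SIAM J Control Optim, 1979, 17: 139–151
18. Liberzon D, Nešić D. Input-to-state stabilization of linear systems with quantized state measurements. IEEE Trans Autom Control, 2007, 52: 767–781
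19. Mårtensson B. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. Syst Control Lett, 1985, 6: 87–91
20. Frisch J. Points de platitude d'un morphisme d'espaces analytiques complexes. Invent Math, 1967, 4: 118–138
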